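# Silence and firing in mixed populations of active rotators: sharp limits on the effect of coupling-frequency correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study globally coupled, noise-driven active rotators of finitely many types, each with its own natural frequency and positive coupling strength. No moment closure is used. We show that the frequency vectors for which the noise-free population can rest form a convex set. Outside this set, every solution at every noise intensity fires at a rate no smaller than the distance to the set. In the mean-field limit, for weak noise and near the boundary of the set, we find the noise threshold for firing to leading order. Above it, all solutions obey a square-root lower bound. Below it, if the boundary is approached transversally, solutions started near rest have exponentially small rates. If the frequencies are not all equal and their mean is the excitation threshold, rest requires a negative covariance between frequency and *inverse* coupling. The ordinary coupling-frequency correlation need not be positive. It must exceed $-(\kappa-1)/(\kappa+1)$, where $\kappa$ is the ratio of the largest to the smallest coupling, and this constant is sharp.

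## 1 Introduction

A tissue that contains both pacemakers and excitable cells can be silent or active, depending on which group prevails. The active rotators of Shinomoto and Kuramoto [1] are a standard model of this competition. Approximate theories show that noise or diversity can drive a resting population of rotators into collective firing [2–4].

Our starting point is the work of Sonnenschein *et al.* [5]. They considered two equal groups, one excitable and one self-oscillatory, whose mean frequency lies at the excitation threshold. Within a Gaussian approximation, numerical continuation gave a resting state that is destroyed by noise, but only when the oscillatory group had the larger coupling. They concluded that collective excitability requires a positive coupling-frequency correlation. We ask how far this conclusion extends to the exact dynamics and to other populations.

The closest rigorous results on noise-induced firing are perturbative. Giacomin *et al.* reduced the mean-field equation to a flow on an invariant circle, for identical [6] and for disordered rotators [7]. Luçon and Poquet treated linearly coupled excitable systems and showed how noise shifts a saddle-node bifurcation [8]. These works assume that the individual dynamics is weak compared with the coupling, and they describe solutions near an invariant manifold. Our lower bounds need neither restriction.

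For the noise-free Kuramoto model with uniform coupling, the stable locked state is well understood [9,10]. Bronski, DeVille and Park proved that the frequencies admitting it form a convex set [11]; see also [12]. Active rotators with equal couplings resemble that model with one extra, pinned oscillator, but unequal couplings break this correspondence. We use instead a Hermitian quadratic identity, an idea familiar from convex relaxations of power flow problems [13,14]. The new step is to show that the quadratic form is positive definite for every choice of positive couplings. The same identity controls the effect of noise.

We find that the conclusion of [5] is correct for their two groups, when rest is understood as silence at weak noise. It fails for three types of units, and we determine exactly how negative the correlation can be.

Section 2 introduces the model. Section 3 describes the resting states and proves the general lower bound. Section 4 locates the noise threshold, and Sec. 5 applies the results to mixed populations. An auxiliary estimate is proved in the appendix.

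## 2 Model

Consider $n$ types with weights $p_j>0$ summing to one, frequencies $\omega_j\in\mathbb R$ and couplings $K_j>0$. We write $\langle x\rangle=\sum_jp_jx_j$. Products and quotients of vectors are taken componentwise. The phases, lifted to the real line, obey

$$
d\phi_j=\big[\omega_j-a\sin\phi_j+K_j\operatorname{Im}(Ze^{-i\phi_j})\big]dt+\sqrt{2D}\,dW_j. \tag{1}
$$

Here $a>0$, $D\ge0$, and the $W_j$ are independent Brownian motions. An isolated unit is excitable if $|\omega_j|<a$ and self-oscillatory if $|\omega_j|>a$.

In the *finite system*, $Z=\langle e^{i\phi}\rangle$. The choice $p_j=1/n$ gives the model of [5]. In the *mean-field system*, $Z=\langle m\rangle$ with $m_j=\mathbb E e^{i\phi_j}$. The laws of the phases then solve the nonlinear Fokker–Planck equation of [5] for a coupling-frequency distribution with $n$ atoms.

A *firing rate* of a solution is any limit point $\nu\in\mathbb R^n$ of $\mathbb E[\phi(t)-\phi(0)]/t$ as $t\to\infty$. Thus $\nu_j/2\pi$ is the net number of spikes of type $j$ per unit time. All statements about $\nu$ apply to every limit point.

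Put $b_j=a/K_j$, and for $m\in\mathbb C^n$ define

$$
f_j(m)=\operatorname{Im}\big[m_j\big(b_j+\overline{\langle m\rangle}\big)\big].
$$

The noise-free finite system is $\dot\phi=\omega-Kf(z)$, with $z=e^{i\phi}$. It has an equilibrium precisely when $\omega$ belongs to the compact *resting region*

$$
\mathcal R=\{Kf(z):\ |z_1|=\dots=|z_n|=1\}.
$$

For a configuration $z$, let $Z=\langle z\rangle$ and $h=b+Z$, and define the real vector $\ell$ by $z\bar h=\ell+if(z)$. The Jacobian $H=\partial f/\partial\phi$ is given by

$$
Hx=\ell x-\operatorname{Re}(\bar z\langle xz\rangle). \tag{2}
$$

The matrix $KH$ is self-adjoint for the inner product $\langle xy/K\rangle$, with quadratic form

$$
\begin{aligned}
\langle xHx\rangle&=\langle\ell x^2\rangle-|\langle xz\rangle|^2\\
&=\langle bx^2\cos\phi\rangle+\tfrac12\sum_{j,l}p_jp_l\cos(\phi_j-\phi_l)(x_j-x_l)^2 .
\end{aligned}\tag{3}
$$

We call $z$ *stable* if this form is positive definite, and *marginal* if it is positive semidefinite and singular. In both cases the diagonal entries of $H$ give $\ell_j\ge p_j>0$.

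## 3 Resting states and a lower bound on the firing rate

Marginality is a local condition. The next lemma shows that it implies a global inequality.

**Lemma 1.** *Let $z$ be marginal. Then $\ker H$ is a line. It is spanned by a vector $\lambda$ for which $w=\langle\lambda z\rangle$ has modulus one and*

$$
\mu=\lambda f(z)-\operatorname{Im}(z\bar w)
$$

*has positive entries. There is a positive definite Hermitian form $q$ such that, for all $m\in\mathbb C^n$,*

$$
\langle\lambda f(z)\rangle-\langle\lambda f(m)\rangle=q(m-z)+\tfrac12\big\langle\mu(1-|m|^2)\big\rangle. \tag{4}
$$

*Proof. Step 1: the kernel.* On $\mathbb C=\mathbb R^2$ consider the symmetric, positive semidefinite operator $Ty=\langle z\operatorname{Re}(\bar zy)/\ell\rangle$. If $Ty=\tau y$, then $x=\operatorname{Re}(\bar zy)/\ell$ satisfies $\langle xHx\rangle=\tau(1-\tau)|y|^2$. The eigenvalues of $T$ therefore lie in $[0,1]$.

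Let $0\ne\lambda\in\ker H$ and $w=\langle\lambda z\rangle$. By (2),

$$
\ell\lambda=\operatorname{Re}(\bar zw). \tag{5}
$$

Hence $w\neq0$, $w$ determines $\lambda$, and $Tw=w$. Normalize $|w|=1$, and let $\tau$ be the eigenvalue belonging to $iw$. Put $\alpha=\operatorname{Im}w$ and $\beta=\operatorname{Im}(w\bar Z)$.

Since $\ell-\operatorname{Re}(\bar zZ)=b\cos\phi$, we have $Z-TZ=\langle bz\cos\phi/\ell\rangle$. Expanding $Z$ in the eigenvectors gives $Z-TZ=-(1-\tau)\beta\,iw$. Comparing real parts,

$$
(1-\tau)\alpha\beta=\langle b\cos^2\phi/\ell\rangle .
$$

If some $\cos\phi_j\ne0$, it follows that $\tau<1$ and $\alpha\beta>0$. Otherwise every $z_j=\pm i$, and $\ell>0$ forces all signs to agree. Then $\tau=0$, $w=\pm i$ and $\beta=0$. In both cases the kernel is a line, and we can choose the sign of $\lambda$ so that $\alpha>0$ and $\beta\ge0$.

*Step 2: the identity.* Equation (5) and the definition of $\mu$ give $z(\lambda\bar h-\bar w)=i\mu$, or equivalently

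$$
\mu z=i(\lambda h-w). \tag{6}
$$

Multiplying by $\bar h$ and taking real parts yields $\mu\ell=\alpha b+\beta>0$. So $\mu>0$.

With $u=m-z$, direct expansion gives

$$
\langle\lambda f(m)\rangle-\langle\lambda f(z)\rangle
=\big\langle\operatorname{Im}[u(\lambda\bar h-\bar w)]\big\rangle+\operatorname{Im}\big(\langle\lambda u\rangle\overline{\langle u\rangle}\big).
$$

The first term equals $\langle\mu\operatorname{Re}(u\bar z)\rangle=\frac12\langle\mu(|m|^2-1-|u|^2)\rangle$. This proves (4) with

$$
q(u)=\tfrac12\langle\mu|u|^2\rangle-\operatorname{Im}\big(\langle\lambda u\rangle\overline{\langle u\rangle}\big).
$$

*Step 3: positivity.* Let $N_r=\langle\lambda^r/\mu\rangle$ and $G=N_0N_2-N_1^2\ge0$. Averaging (6) against $1/\mu$ and $\lambda/\mu$ gives

$$
Z=i\big(\langle b\lambda/\mu\rangle+N_1Z-N_0w\big),\qquad
w=i\big(\langle b\lambda^2/\mu\rangle+N_2Z-N_1w\big).
$$

The real parts are $\operatorname{Re}Z=N_0\alpha-N_1\operatorname{Im}Z$ and $\operatorname{Re}w=N_1\alpha-N_2\operatorname{Im}Z$. Inserting them into the imaginary part of the second equation gives

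$$
\alpha(1-G)=\langle b\lambda^2/\mu\rangle>0 .
$$

Hence $G<1$.

Replacing $\lambda$ by $\tilde\lambda=\lambda-N_1/N_0$ does not change the last term of $q$. For the inner product $\langle\mu u\bar v\rangle$, the vectors $1/\mu$ and $\tilde\lambda/\mu$ are orthogonal, with squared norms $N_0$ and $G/N_0$. Bessel's inequality gives

$$
|\langle u\rangle|\,|\langle\tilde\lambda u\rangle|\le\tfrac12\sqrt G\,\langle\mu|u|^2\rangle .
$$

Therefore $q(u)\ge\frac12(1-\sqrt G)\langle\mu|u|^2\rangle$. ∎

**Theorem 1.** *The region $\mathcal R$ is strictly convex and has nonempty interior. For each interior frequency vector there is exactly one stable equilibrium. For each $\omega^*\in\partial\mathcal R$ there is exactly one equilibrium, and it is marginal. The only supporting half-space at $\omega^*$ is $\{\omega:\langle\lambda(\omega-\omega^*)/K\rangle\le0\}$, with $\lambda$ from Lemma 1.*

*Proof.* Let $F=Kf$, let $\mathcal C$ be the convex hull of $\mathcal R$, and let $S$ be the open set of stable configurations on the torus. By (3), $S$ contains $z=(1,\dots,1)$, where $F=0$. On $S$ the map $F$ is a local diffeomorphism, so $F(S)\subset\operatorname{int}\mathcal C$.

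Every $z\in\partial S$ is marginal. By (4), it is the unique maximizer of $\langle\lambda F/K\rangle$ on the torus, so $F(z)\in\partial\mathcal C$. Consequently $F:S\to\operatorname{int}\mathcal C$ is proper. It is therefore a covering, and every point has the same number of preimages.

We count the preimages of $0$. If $z\in S$ and $f(z)=0$, then $\ell z=b+Z$, and

$$
0=\langle f(z)\rangle=\langle b\sin\phi\rangle=\langle b/\ell\rangle\operatorname{Im}Z .
$$

Thus every $z_j=\pm1$. For the indicator $x$ of $\{j:z_j=-1\}$, formula (3) gives $\langle xHx\rangle=-\langle bx\rangle-\langle x\rangle(1-\langle x\rangle)$. Stability forces $x=0$.

So $F:S\to\operatorname{int}\mathcal C$ is bijective. Taking limits gives $\mathcal R=\mathcal C$ and $\partial\mathcal R=F(\partial S)$. If $\langle\lambda'\omega/K\rangle$ is a supporting functional at $F(z)$, then $z$ is a critical point of $\langle\lambda'f\rangle$, so $H\lambda'=0$. This proves uniqueness of the supporting half-space. Uniqueness of the maximizer then gives strict convexity and uniqueness of the boundary equilibrium. ∎

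Convexity turns this static description into a bound on all motions.

**Theorem 2.** *For every $D\ge0$ and every solution of the finite or the mean-field system,*

$$
\omega-\nu\in\mathcal R .
$$

*In particular, $|\nu|\ge\operatorname{dist}(\omega,\mathcal R)$ in any norm.*

*Proof.* In the finite system the expected drift is $\omega-\mathbb E[Kf(e^{i\phi})]$. In the mean-field system it is $\omega-Kf(m)$. Since $\operatorname{Im}(m_j\bar m_j)=0$, the function $f$ is real-affine in each coordinate separately. Hence $f(m)=\mathbb Ef(e^{i\tilde\phi})$, where the $\tilde\phi_j$ are independent and have the laws of the $\phi_j$. In both cases $\omega-\nu$ is a limit of averages of points of the closed convex set $\mathcal R$. ∎

Thus, if each natural frequency is reduced by the observed firing rate, the resulting noise-free population can rest. In particular, noise cannot bring all net rates to zero in a population that has no noise-free equilibrium.

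The constant 1 in the bound is optimal. Take $D=0$, equal frequencies $\Omega>a$ and equal initial phases. Then $\nu_j=\sqrt{\Omega^2-a^2}$, while the distance to $\mathcal R$ in the maximum norm is $\Omega-O(1)$ as $\Omega\to\infty$.

## 4 Mean-field theory of the noise-induced onset

Fix $\omega^*\in\partial\mathcal R$, with equilibrium $z=e^{i\phi^*}$ and the associated $\ell,\lambda,\mu,q$. Define

$$
k=K\ell,\qquad \gamma=\Big\langle\frac{\mu}{2k}\Big\rangle>0,\qquad
D_c(\omega)=\frac1\gamma\Big\langle\frac{\lambda(\omega^*-\omega)}K\Big\rangle. \tag{7}
$$

The quantity $D_c$ is positive inside $\mathcal R$. Negative values are allowed in part (a) below.

**Theorem 3.** *For each $\eta\in(0,1)$ there are $c,\varepsilon>0$, depending also on $a,p,K,\omega^*$, such that the following holds for the mean-field system when $|\omega-\omega^*|\le\varepsilon$ and $0\le D\le\varepsilon$.*

*(a) If $D\ge(1+\eta)D_c$, every solution satisfies*

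$$
\langle\lambda\nu/K\rangle\ge c\sqrt{D-D_c}.
$$

*(b) If $0<D\le(1-\eta)D_c$ and $D_c\ge\eta|\omega-\omega^*|$, every solution with $|\phi_j(0)-\phi_j^*|\le D_c$ almost surely for all $j$ satisfies*

$$
|\nu|\le e^{-c/D}.
$$

The example after Theorem 2, with $\Omega\downarrow a$, shows that the exponent $1/2$ cannot be lowered in general.

In part (a) the phase distributions may be far from Gaussian. We handle this with the auxiliary-function method for bounding time averages (see, e.g., [15]). The test functions are chosen so that mass far from $\phi^*$ contributes with a favorable sign. Below, $c$ and $C$ denote positive constants independent of $\omega$, $D$, time and the solution.

**Moment identities.** Put $\theta=\phi-\phi^*$, and let $\|\theta_j\|$ be the distance from $\theta_j$ to $2\pi\mathbb Z$. Define

$$
u=m-z,\qquad V=1-|m|^2,\qquad s=\mathbb E\sin\theta,\qquad Q=\sum_j\mathbb E(1-\cos\theta_j),
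$$

and write $\delta=\gamma D_c$ and $\epsilon_1=|\omega-\omega^*|+\sqrt Q$. Componentwise,

$$
|u|^2+V=2\mathbb E(1-\cos\theta),\qquad |u|^2=s^2+O(Q^2). \tag{8}
$$

The drift of $\theta_j$ is $g_j+e_j$, where

$$
g_j(\theta)=\omega_j^*(1-\cos\theta)-k_j\sin\theta,\qquad
e_j(\theta)=\omega_j-\omega_j^*-K_j\operatorname{Im}\big(z_je^{i\theta}\overline{\langle u\rangle}\big).
$$

The perturbation $e_j$ depends on time through $u$, and $|e_j|+|e_j'|\le C\epsilon_1$. By (4), the weighted mean drift is exactly

$$
\langle\lambda\,\mathbb E(g+e)/K\rangle=-\delta+q(u)+\tfrac12\langle\mu V\rangle. \tag{9}
$$

Itô's formula also gives

$$
\dot s=-ks+e(0)+O\big((\epsilon_1+D)\sqrt Q\big). \tag{10}
$$

We need bounded substitutes for the mean phase and for the variance.

Since $g_j$ changes sign at zero, there is a closed arc avoiding zero on which $\lambda_jg_j<0$. If $\lambda_j=0$, take any closed arc avoiding zero. Let $\psi_j\ge0$ be smooth, periodic and supported in this arc, with integral $2\pi$ over a period. Define the periodic function $\chi_j$ by $\chi_j'=1-\psi_j$ and $\chi_j(0)=0$. For $X=\langle\lambda\,\mathbb E\chi(\theta)/K\rangle$ we obtain

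$$
\dot X=-\delta+q(u)+\tfrac12\langle\mu V\rangle-\big\langle\lambda\,\mathbb E[\psi(g+e)+D\psi']/K\big\rangle. \tag{11}
$$

Next, the function $-4k_j(1-\cos\theta)/g_j(\theta)$ is smooth near zero and equals $2\theta+O(\theta^2)$. Multiply it by a smooth cutoff that has values in $[0,1]$, has small support, and equals one near zero. The function has opposite signs on the two sides of zero, so the cutoff can be chosen to make the integral of the product vanish. Its primitive $v_j$ with $v_j(0)=0$ is then periodic. By construction, $v_j'g_j+4k_j(1-\cos\theta)$ is nonnegative and vanishes near zero. Its expectation $J_j$ therefore satisfies $0\le J_j\le C\,\mathbb E\|\theta_j\|^4$.

Put $U=\mathbb Ev(\theta)-s^2$. Since $v'=2\sin\theta+O(\|\theta\|^2)$, we have

$$
\mathbb E[v'e]=2e(0)s+O(\epsilon_1Q),\qquad \mathbb Ev''=2+O(\sqrt Q).
$$

In $\dot U$, the term $2e(0)s$ cancels against the same term from (10). Using (8), we get

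$$
\dot U=2D-2kV+J+O\big(\epsilon_1Q+D\sqrt Q\big). \tag{12}
$$

*Proof of (a).* Let $d=D-D_c$. The hypothesis implies $d\ge\eta D/2$ and $D_c\le d/\eta$. If $d=0$, then $\delta=0$ and the claim follows from (9). Assume $d>0$, and set

$$
\Psi=X+(1-\eta/8)\,\langle\mu U/(4k)\rangle .
$$

Then $|\Psi|\le C\sqrt Q$. For small $\epsilon_1$ we have $\lambda\psi(g+e)\le0$. Also $|\mathbb E\psi'|\le CQ$. Hence (11) and (12) give

$$
\dot\Psi\ge-\gamma D_c+(1-\eta/8)\gamma D+q(u)+\tfrac{\eta}{16}\langle\mu V\rangle-C\big(\epsilon_1Q+D\sqrt Q\big).
$$

By Lemma 1 and (8), $q(u)+\frac\eta{16}\langle\mu V\rangle\ge cQ$. So there is $Q_0>0$ such that, for all sufficiently small $\varepsilon$ and whenever $Q\le Q_0$,

$$
\dot\Psi\ge\gamma d-\eta\gamma D/4+cQ\ge c\,(d+\Psi^2). \tag{13}
$$

Choose a smooth $\zeta$ with values in $[0,1]$, equal to one on $[0,Q_0/2]$ and to zero on $[Q_0,\infty)$. Consider the bounded function

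$$
A=\zeta(Q)\arctan\big(\Psi/\sqrt d\big).
$$

Both $1-\zeta(Q)$ and $|\zeta'(Q)|$ are at most $CQ$, and $|\dot Q|\le C$. Therefore (13) implies $\dot A\ge c\sqrt d-CQ$ at all times. Averaging in time gives

$$
\liminf_{t\to\infty}\frac1t\int_0^tQ\,dt'\ge c\sqrt d .
$$

The right side of (9) is at least $-\gamma d/\eta+cQ$. Thus $\langle\lambda\nu/K\rangle\ge c\sqrt d-\gamma d/\eta$. Since $d=O(\varepsilon)$, decreasing $\varepsilon$ completes the proof. ∎

*Proof of (b).* Now $\delta>0$ is small, and $D+|\omega-\omega^*|=O(\delta)$. Put $q_0=q(i\lambda z)>0$. Consider an interval $[0,t_1]$ on which

$$
|\langle u\rangle|\le2\sqrt{\delta/q_0}. \tag{14}
$$

This inequality is strict at time zero. The following estimates hold on $[0,t_1]$, with constants independent of $t_1$.

Lemma 2 of the appendix gives $\mathbb E\|\theta_j\|^4=O(\delta^2)$. Hence $Q=O(\delta)$ and $u=izs+O(\delta)$. It follows that $e(0)=K\operatorname{Re}(\bar z\langle sz\rangle)+O(\delta)$, and (10) becomes

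$$
\dot s=-KHs+O(\delta). \tag{15}
$$

The matrix $KH$ is positive definite on the orthogonal complement of $\lambda$ for the inner product $\langle xy/K\rangle$. Moreover $s(0)=O(\delta)$ and $\mathbb E\chi=s+O(\delta^{3/2})$. With the scalar $x=X/\langle\lambda^2/K\rangle$, we therefore have

$$
s=x\lambda+O(\delta),\qquad q(u)=q_0x^2+O(\delta^{3/2}),\qquad|\langle u\rangle|=|x|+O(\delta).
$$

By (8), $U=V+O(\delta^{3/2})$. So (12) reads $\dot U=2D-2kU+O(\delta^{3/2})$, with $U(0)=O(\delta^2)$. Consequently $0\le V\le D/k+O(\delta^{3/2})$. The last term of (11) is $O(\delta^2)$, and $\gamma D\le(1-\eta)\delta$. Thus

$$
-\delta+q_0x^2-C\delta^{3/2}\le\dot X\le-\eta\delta+q_0x^2+C\delta^{3/2}.
$$

For small $\delta$, the velocity of $x$ points inward at both ends of the interval

$$
\big[-\sqrt{2\delta/q_0},\ \sqrt{\eta\delta/(2q_0)}\big],
$$

which contains $x(0)=O(\delta)$. So $x$ stays in this interval, and (14) remains strict. By continuity, (14) holds for all time. The second conclusion of Lemma 2 now gives $|\nu|\le e^{-c/D}$. ∎

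**Corollary.** *Fix $\omega$, and let $\nu_{\min}(D)$ be the infimum of $|\nu|$ over all mean-field solutions. There is $c>0$ such that, for all small $D>0$,*

$$
\begin{cases}
\nu_{\min}(D)\le e^{-c/D}&\text{if }\omega\in\operatorname{int}\mathcal R,\\
\nu_{\min}(D)\ge c\sqrt D&\text{if }\omega\in\partial\mathcal R,\\
\nu_{\min}(D)\ge\operatorname{dist}(\omega,\mathcal R)>0&\text{if }\omega\notin\mathcal R .
\end{cases}
$$

*Proof.* The last two cases follow from Theorems 3(a) and 2. In the first case, put $\omega^*=\omega$ and start at the stable equilibrium $\phi^*$. The derivation of (10) is unchanged. Fix a small $r>0$ and let $D\le r^2$. As long as $|\langle u\rangle|\le r$, Lemma 2 gives $Q=O(r^2)$. As in (15), $\dot s=-KHs+O(r^2)$. Now $KH$ is positive definite, so $s=O(r^2)$ and $|\langle u\rangle|=O(r^2)<r$. The bound on $\langle u\rangle$ therefore persists, and Lemma 2 applies for all time. ∎

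## 5 Mixed populations with mean frequency at threshold

As in [5], assume $\langle\omega\rangle=a$. Covariances, standard deviations $\sigma$ and correlation coefficients refer to the weights $p_j$.

The configuration $\phi_j^*=\pi/2$ is marginal, with $\omega_j^*=a$, $\ell_j=\lambda_j=1$ and $\mu=b$. At this boundary point, (7) becomes

$$
D_c=-\frac{2\operatorname{Cov}(\omega,1/K)}{a\langle K^{-2}\rangle}. \tag{16}
$$

**Theorem 4.** *Let $\omega$ be nonconstant with $\langle\omega\rangle=a$, and put $\kappa=\max_jK_j/\min_jK_j$.*

*(a) If $\operatorname{Cov}(\omega,1/K)\ge0$, then $\omega\notin\mathcal R$. Hence $|\nu|$ is bounded away from zero, uniformly in the noise intensity and the initial state.*

*(b) If $\operatorname{Cov}(\omega,1/K)<0$, then $a+t(\omega-a)\in\operatorname{int}\mathcal R$ for all small $t>0$. As $t\to0$, Theorem 3 applies to these populations with the threshold (16).*

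*(c) If $\omega\in\mathcal R$, then*

$$
\operatorname{Corr}(\omega,K)>-\frac{\kappa-1}{\kappa+1}.
$$

*For every $\kappa>1$, this value is approached by populations of three types with positive frequencies and $\omega\in\operatorname{int}\mathcal R$.*

*Proof.* We have $\operatorname{Cov}(\omega,1/K)=\langle(\omega-a)/K\rangle$. By Theorem 1, the latter expression is negative on $\mathcal R\setminus\{\omega^*\}$. Together with Theorem 2, this gives (a).

If the ray in (b) missed the interior, a separating hyperplane would give a second supporting half-space at $\omega^*$. So the ray meets the interior, and by convexity it does so for all small $t$. Along the ray, the ratio of $D_c$ to the distance from $\omega^*$ is a positive constant. The transversality condition in Theorem 3(b) therefore holds for all small $\eta$.

For (c) we use the classical argument for the Cassels–Kantorovich inequality. By (a), $K$ is nonconstant. Put $x=K-\langle K\rangle$ and $y=1/\langle K\rangle-1/K=x/(K\langle K\rangle)$. With $B=1/(\langle K\rangle\max_jK_j)$ we have $(y-Bx)(\kappa Bx-y)\ge0$ componentwise. Hence

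$$
(1+\kappa)B\langle xy\rangle\ge\langle y^2\rangle+\kappa B^2\langle x^2\rangle\ge2B\sqrt{\kappa\langle x^2\rangle\langle y^2\rangle}.
$$

Since $\langle xy\rangle=\operatorname{Cov}(K,-1/K)$ and $\langle y^2\rangle\ge\sigma_{1/K}^2$, it follows that

$$
\operatorname{Corr}(K,-1/K)\ge\frac{2\sqrt\kappa}{1+\kappa}=:\cos\vartheta,\qquad \sin\vartheta=\frac{\kappa-1}{\kappa+1}.
$$

Correlations are cosines of angles between centered vectors. The angle between $K$ and $-1/K$ is at most $\vartheta$. By (a), the angle between $\omega$ and $-1/K$ is less than $\pi/2$. So the angle between $\omega$ and $K$ is less than $\pi/2+\vartheta$, which is the stated bound.

For sharpness, take $K=(\kappa^{-1/2},1,\kappa^{1/2})$ with weights $(p,1-2p,p)$. As $p\to0$, the angle between $K$ and $-1/K$ tends to the Euclidean angle between $(-1,\sqrt\kappa)$ and $(-\sqrt\kappa,1)$, which is $\vartheta$. The centered vectors form a plane. In it, choose $\omega-a$ at an angle just below $\pi/2$ from $-1/K$, on the side opposite to $K$. Then shrink $\omega-a$ as in (b). ∎

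A population can therefore be silent at weak noise, and be made to fire by stronger noise, although its coupling-frequency correlation is arbitrarily close to $-1$.

**The two groups of Ref. [5].** Take $a=1$, equal weights, $\omega_{1,2}=1\mp\Delta\omega/2$ and $K_{1,2}=K_0\mp\Delta K/2$, with $\Delta\omega>0$. Then

$$
\operatorname{Cov}(\omega,1/K)=-\frac{\Delta\omega\,\Delta K}{4K_1K_2},\qquad
D_c=\frac{K_1K_2}{K_1^2+K_2^2}\,\Delta K\,\Delta\omega . \tag{17}
$$

For $\Delta K\le0$ the population fires at every noise intensity. For fixed $\Delta K>0$, equation (17) gives the noise threshold to leading order as $\Delta\omega\to0$. This supports the critical value $\Delta K_c=0$ of [5] without the Gaussian approximation.

That value is reached only in the limit $\Delta\omega\to0$. To see this, let $\Delta K>0$ and write $\phi_{1,2}=\Theta\mp\xi$ with $|\xi|\le\pi/2$. The equilibrium equations become

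$$
1=\cos\xi\,\big(\sin\Theta+\tfrac12\Delta K\sin\xi\big),\qquad
\Delta\omega=2\cos\Theta\sin\xi+K_0\sin2\xi .
$$

Since $1/\cos\xi\ge1+\frac12\sin^2\xi$, the first equation gives

$$
0\le2(1-\sin\Theta)\le\sin\xi\,(\Delta K-\sin\xi).
$$

Hence $0\le\sin\xi\le\Delta K$ and $|\cos\Theta|\le\Delta K/2$. The second equation then yields $\Delta\omega\le2K_0\Delta K+\Delta K^2$. Rest therefore requires

$$
\Delta K\ge\sqrt{K_0^2+\Delta\omega}-K_0 .
$$

For fixed $K_0$ this is asymptotically exact as $\Delta\omega\to0$. Indeed, $\Theta=\pi/2$ gives a solution with $\xi=\Delta K+O(\Delta K^3)$ and $\Delta\omega=2K_0\Delta K+O(\Delta K^3)$.

The conclusion depends on each group having a single coupling. Keep the same frequencies, give the oscillatory half $K=2$, and split the excitable half equally between $K=1$ and $K=L$. Then $\operatorname{Cov}(\omega,1/K)=-\Delta\omega/(8L)<0$. Theorem 4(b) applies, however large the mean coupling of the excitable half may be.

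**The largest noise threshold.** Equation (16) and the Cauchy–Schwarz inequality give

$$
D_c\le\frac{2\sigma_\omega\sigma_{1/K}}{a\big(\sigma_{1/K}^2+\langle1/K\rangle^2\big)}
\le\frac{\sigma_\omega}{a\langle1/K\rangle}\le\frac{\sigma_\omega\langle K\rangle}{a}. \tag{18}
$$

The constant is sharp. Take two types with weights $(p,1-p)$ and couplings $(\sqrt p,1)$, and give the first type the lower frequency. The first inequality is then an equality, and $\langle K\rangle$, $\langle1/K\rangle$ and $\sigma_{1/K}$ all tend to one as $p\to0$.

For the two equal groups, (17) reaches the fraction $2x(1-x^2)/(1+x^2)$ of this bound, where $x=\Delta K/(2K_0)$. The maximum is about $0.60$, at $x^2=\sqrt5-2$. Thus, at a given mean coupling and to leading order in the frequency spread, other populations can raise the best threshold available in the family of [5] by a factor of about $1.67$, and no more.

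## 6 Conclusion

For finitely many types with positive couplings, one convex set decides whether a population of active rotators can be silent. The distance to this set bounds the firing rate from below at every noise intensity. Near its boundary, the identity that proves convexity also determines the weak-noise threshold of the mean-field system. At threshold mean frequency the decisive statistic is $\operatorname{Cov}(\omega,1/K)$. The positive correlation found in [5] is the form this condition takes for two types.

The authors of [5] also asked about individual couplings placed inside the sum, as in $n^{-1}\sum_lG_l\sin(\phi_l-\phi_j)$ with $G_l>0$. This is model (1) with $p_l\propto G_l$ and constant $K$. By Theorem 1, rest with nonconstant frequencies requires $\sum_jG_j(\omega_j-a)<0$. If the unweighted mean frequency equals $a$, the correlation between $G$ and $\omega$ must therefore be negative.

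Our bounds concern net firing rates. They do not decide whether the firing is periodic or synchronized, and they do not locate the Hopf line or the bistable regions reported in [5]. The constants in Theorem 3 depend on the population, so continuous coupling-frequency distributions would need a further argument.

## Appendix: A single rotator under a weak perturbation

The following estimate is of Freidlin–Wentzell type [16]. We include a proof because the perturbation depends on time.

**Lemma 2.** *Let $g(\theta)=\Omega(1-\cos\theta)-k\sin\theta$ with $k>0$. There are $\epsilon_0,c,C>0$ with the following property. Suppose*

$$
d\theta=[g(\theta)+e(\theta,t)]\,dt+\sqrt{2D}\,dW,
$$

*where $e$ is continuous and Lipschitz in $\theta$. If $|e|\le\epsilon$, $\|\theta(0)\|\le\epsilon$, $\epsilon\le\epsilon_0$ and $0<D\le\epsilon_0$, then for all $t\ge0$*

$$
\mathbb E\|\theta(t)\|^4\le C(\epsilon^2+D)^2,\qquad
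\big|\mathbb E[\theta(t)-\theta(0)]\big|\le C+te^{-c/D}.
$$

If the bound on $e$ is known only up to time $t_1$, the conclusions hold up to $t_1$, since $e$ can be frozen afterwards.

*Proof.* On the circle, $g$ has a stable zero at $0$ and exactly one other zero $\theta_u$, which is unstable. Choose $\rho>0$ with $g'\le-k/2$ on $[-2\rho,2\rho]$. We use two estimates, valid from any starting time.

*Escape.* By Gronwall's inequality there is $r\in(0,k\rho)$ with the following property. Suppose $\epsilon\le r$, the phase starts in $\|\theta\|\le\rho$, and the increment of $\sqrt{2D}\,W$ stays within $r$ for one unit of time. Then $\|\theta\|\le2\rho$ throughout, and $\|\theta\|\le\rho$ at the end. The condition on the noise fails with probability at most $P_1=2e^{-r^2/(4D)}$.

*Return.* From an arbitrary starting point $\theta_0$, set $e=0$ and replace $\sqrt{2D}\,W$ by the path $\pm(r/2)\min(t,1)$. Take the sign of $g(\theta_0)$, or either sign if $g(\theta_0)=0$. This pushes the phase away from $\theta_u$. Since $r<k\rho$, it cannot carry the phase more than $\rho$ beyond the stable zero. At time one, the distance from $\theta_u$ is therefore bounded below uniformly in $\theta_0$. So there is an integer $t_*$, independent of $\theta_0$, at which this solution lies in $\|\theta\|\le\rho/2$.

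By Gronwall's inequality there is $r'>0$ such that the true solution has $\|\theta(t_*)\|\le\rho$ whenever $\epsilon\le r'$ and the noise stays within $r'$ of the chosen path. By the Cameron–Martin formula and the symmetry of Brownian motion, this event has probability at least

$$
e^{-r^2/(16D)}\,\mathbb P\Big(\sup_{t\le t_*}\sqrt{2D}\,|W_t|\le r'\Big).
$$

For small $D$ this is at least $P_2=\frac12e^{-r^2/(16D)}$.

Let $x_l=\mathbb P(\|\theta(lt_*)\|>\rho)$. Then $x_0=0$ and $x_{l+1}\le(1-P_2)x_l+t_*P_1$, so $x_l\le t_*P_1/P_2$. Applying the escape estimate between these times gives

$$
\sup_{t\ge0}\mathbb P(\|\theta(t)\|>2\rho)\le e^{-c/D}. \tag{19}
$$

Choose a smooth periodic $\Phi$ comparable to $\|\theta\|^4$ and equal to $\theta^4$ on $[-2\rho,2\rho]$. On that interval,

$$
(g+e)\Phi'+D\Phi''\le-2k\theta^4+4\epsilon|\theta|^3+12D\theta^2\le-k\Phi+C(\epsilon^2+D)^2 .
$$

Elsewhere all terms are bounded, and (19) applies. Hence $\frac d{dt}\mathbb E\Phi\le-k\,\mathbb E\Phi+C(\epsilon^2+D)^2$, which gives the first claim.

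Finally, choose a smooth periodic $\chi$ equal to $\theta$ on $[-2\rho,2\rho]$. The Itô drift of $\theta-\chi(\theta)$ is bounded and vanishes when $\|\theta\|\le2\rho$. Since $\chi$ is bounded, (19) gives the second claim after decreasing $c$. ∎
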